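\documentclass[a4paper,10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\dz}[1]{\left\langle #1 \right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\LARGE\textbf{Single-Swap Heuristics Are Hard\\[1mm] Without Large Numbers}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
On unweighted points with polynomially bounded integer coordinates, the single-swap heuristic for discrete $K$-means stops after polynomially many steps.
We ask whether the same holds for its close relatives, and show that it does not.
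For Euclidean facility location and $K$-medoids, there are subsets of the $U\times U$ grid on which single-swap needs $2^{U^{\Omega(1)}}$ steps under every pivoting rule.
More generally, this happens for the $z$-th power of the distance exactly if $z$ is not an even integer.
For discrete fuzzy $K$-means, single-swap is tightly PLS-complete on unweighted $0/1$ vectors.
\end{abstract}

\section{Introduction}

Exponential lower bounds for local search usually rest on exponentially large numbers in the input.
For the single-swap heuristic, Brauer placed these numbers first in the weights of the clients \cite{Bra16} and then in their distances \cite{Bra17}.
Many data sets have no room for such numbers, for example the black pixels of an image or a list of Boolean feature vectors.
On such data the $K$-means cost is a small integer, so single-swap is fast.
Brauer's reductions treat facility location, $K$-means and fuzzy $K$-means almost identically, which suggests that the other two problems also become easy.
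This paper examines whether they do.

\subsection{Problem Definitions}

All our inputs are finite \emph{sets} $C\subset\Z^D$, without weights or repeated points.
For $z>0$ and a non-empty set $O\subset C$ of \emph{open} points let
\[ \phi_z(C,O)=\sum_{c\in C}\min_{o\in O}\norm{c-o}^z \ . \]
In \textsc{$(K,z)$-Medoids} we minimize $\phi_z(C,O)$ subject to $\abs O=K$.
The case $z=2$ is \textsc{Discrete $K$-Means} (DKM), and $z=1$ is the Euclidean $K$-medoids problem.
In \textsc{$z$-Facility Location} we minimize $\phi_z(C,O)+f\abs O$ for a given integer $f$.
For $z=1$ this is a special case of \textsc{Metric Uncapacitated Facility Location} (MUFL).
In \textsc{Discrete Fuzzy $K$-Means} (DFKM), after substituting the optimal memberships, we minimize
\[ \phi_{FKM}(C,O)=\sum_{c\in C\setminus O}\Big(\sum_{o\in O}\norm{c-o}^{-2}\Big)^{-1} \quad\text{subject to } \abs O=K \ . \]

\subsection{Local Search}

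A \emph{swap} closes one open point and opens another.
In facility location, a step may also just open or just close one point.
Single-swap performs cost-decreasing steps until none is left, and a \emph{pivoting rule} chooses among the available steps.

Tightly PLS-complete problems have two well-known properties \cite{SY91}.
Some initial solutions are exponentially many steps away from every local optimum, and it is PSPACE-hard to find a local optimum that is reachable from a given solution.
Neither the first property nor, unless P${}={}$PSPACE, the second can hold if the cost is a polynomially bounded integer.
In particular, if $z$ is an even integer, $C\subset[U]^2$ and $f\in[U]$, then single-swap stops after $U^{\cO(1)}$ steps.

\subsection{Related Work}

Brauer proved that single-swap is tightly PLS-complete for weighted MUFL, DKM and DFKM, and asked about unweighted inputs and constant dimension \cite{Bra16}.
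He later removed the weights for MUFL and DKM \cite{Bra17}, without bounding the dimension or the numbers involved.
Manthey et al.\ obtained PLS-completeness for the Hartigan--Wong method and for Euclidean Max Cut, again with large numbers and unbounded dimension \cite{MMRS24}.
Lloyd's method can take exponential time in the plane \cite{Vat11}, but not on a grid of polynomial size \cite{HS05}.
For $K$-medoids, Schubert and Rousseeuw point out the lack of results on the number of swaps \cite{SR21}.

Exponentially long ascents are known for valued constraint problems on paths \cite{KCJ20}, and Cohen et al.\ force a long steepest ascent with a binary counter \cite{CCKW20}.
Kaznatcheev and Volgering make all ascents long at pathwidth three \cite{KV26}.
Our auxiliary Lemma~\ref{lem:chain} is in this tradition.

Graham used Prouhet--Tarry--Escott solutions to make two sums of square roots very close, see \cite{QW06}.
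Steinerberger \cite{Ste24} and Korsky \cite{Kor26} approximate a prescribed number modulo one by a fixed number of roots, with polynomially small error.
We need to approximate several prescribed numbers with the same points, and with exponentially small error.
To this end we combine Graham's idea with a Chebyshev argument in the style of Borwein, Erd\'elyi and K\'os \cite{BEK99}, and with the Fourier method for proving existence \cite{KLP17,HR19}.
Sums of small fractions with prime denominators were used by Wojtczak to prove strong NP-hardness \cite{Woj18}.

\subsection{Our Contribution}

We show that integrality of the cost is the only reason for fast convergence on grids.

\begin{theorem}\label{thm:grid}
Fix $z>0$ that is not an even integer.
For every $n\geq3$ there are $U=n^{\cO(1)}$, $C\subset[U]^2$, $f\in[U]$ and $O\subset C$ with $\abs O=n$, such that every sequence of improving steps from $O$ to a local optimum has length at least $2^n$.
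This holds for \textsc{$(n,z)$-Medoids} and for \textsc{$z$-Facility Location}.

Moreover, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no algorithm for either problem finds a local optimum reachable from a given solution in time $U^{\cO(1)}$.
\end{theorem}

Thus the lower bound holds with unit weights, in the plane, and with $\cO(\log n)$ bits per coordinate, all at once.
Our proof shows that $C$ exists but does not construct it efficiently.
This is why the second statement is non-uniform and why we do not claim PLS-hardness here.
For the fuzzy objective we give an efficient reduction, in unbounded dimension.

\begin{theorem}\label{thm:fuzzy}
{\normalfont DFKM/Swap} is tightly PLS-complete on unweighted sets $C\subset\{0,1\}^D$.
\end{theorem}

Theorem~\ref{thm:grid} is proved in Sections~\ref{sec:grid} and~\ref{sec:round}, and Theorem~\ref{thm:fuzzy} in Section~\ref{sec:fuzzy}.

\section{Preliminaries}

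We reduce from the following problem.
A \emph{chain instance} has $n$ variables with values in $[q]$ and cost $\psi(a)=\sum_{i<n}\psi_i(a_i,a_{i+1})$, where the tables $\psi_i$ are integral.
A \emph{descent} is a sequence of single-variable changes that never increases $\psi$ and ends where no such change decreases $\psi$.

\begin{lemma}\label{lem:chain}
Fix a one-dimensional nearest-neighbour cellular automaton with blank boundary.
There is a constant $q$, and for each $n\geq3$ a chain instance with $\abs{\psi_i}\leq2^{\cO(n)}$, with the following property.
Given a configuration $y$ of $n-1$ cells, we can compute in polynomial time an assignment from which every descent has at least $2^n$ steps.
The last assignment of every such descent displays the configuration reached from $y$ after $2^{n-1}-1$ steps.
\end{lemma}

\begin{proof}
A \emph{symbol} consists of a bit $b$, a carry $c$, a state of the automaton and two buffers.
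The boundary symbol $\#$ is blank and has $c=1$.
A \emph{round} consists of four sweeps $t=1,2,3,0\in\Z_4$ over $n-1$ cells, where odd sweeps go right and even sweeps go left.
Sweep $t$ replaces a symbol $\beta$ by $G_t(\alpha,\beta)$, where $\alpha$ is the new symbol of the preceding cell, or $\#$.
The rule $G_1$ sets $b$ and $c$ so that $b+2c=b(\beta)+c(\alpha)$.
The rules $G_2$ and $G_3$ copy the state of $\alpha$ to the first and second buffer, and $G_0$ applies the automaton.
All other components are kept.
Hence, a round increments a binary counter and performs one step of the automaton.

Variable $i$ holds a phase $t_i\in\Z_4$ and two symbols $l_i,r_i$.
An assignment is \emph{legal} if $l_1=r_n=\#$ and each $i<n$ satisfies one of
\begin{enumerate}
\item $t_{i+1}=t_i$ and $r_i=l_{i+1}$,
\item $t_i$ is odd, $t_{i+1}=t_i-1$ and $r_i=G_{t_i}(l_i,l_{i+1})$,
\item $t_i$ is odd, $t_{i+1}=t_i+1$ and $l_{i+1}=G_{t_{i+1}}(r_{i+1},r_i)$.
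\end{enumerate}
We also forbid \emph{overflow}, meaning $(t_{n-1},t_n)=(1,0)$ and $c(r_{n-1})=1$.
The content of cell $i$ is $r_i$ in the first two cases and $l_{i+1}$ in the third.
The legal phase vectors are
\[ 1^i0^{n-i},\qquad 1^{n-i}2^i,\qquad 3^i2^{n-i},\qquad 3^{n-i}0^i \qquad (i\in[n]) \ . \]
We call them \emph{stages} $i$, $n+i$, $2n+i$ and $3n+i$, and order the stages cyclically.

Consider a change of one variable between legal assignments.
If it keeps the stage, then it can only alter $l_{i+1}$ in case~2 or $r_i$ in case~3, so no cell changes.
A change to the next stage is a \emph{forward step}.
It is unique, it exists unless it causes overflow, and it performs the next update of the sweep or completes the sweep.
Non-consecutive stages differ in a single variable only if they are the two neighbours of a constant phase vector.
The corresponding change equals two forward steps.
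All remaining changes are reversals of these.

Let $v=\sum_{i<n}2^{i-1}b(\text{cell }i)$, and add $2^ic(\text{cell }i)$ to $v$ if the stage is $i<n$.
The forward step from stage $4n$ to stage $1$ increases $v$ by one, and all others preserve it.
So every forward step increases the \emph{score} $4nv+\text{stage}$ by one.
On legal assignments the score is a sum of functions of adjacent variables, because the stage is determined by the unique adjacent pair with different phases, or else by $t_1$.
Let $\psi$ be the negative of this sum, plus a sufficiently large penalty $2^{\cO(n)}$ for each violated condition.

Start in stage $4n$ with configuration $y$ and counter zero.
A descent stays legal, never moves backwards, and ends just before overflow, after $2^{n-1}-1$ complete rounds.
It has at least $4n(2^{n-1}-1)/2\geq2^n$ steps.
\end{proof}

\section{The Grid Reduction}\label{sec:grid}

In this section and the next, $z>0$ is fixed and not an even integer.

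\begin{proposition}\label{prop:grid}
Fix $q$.
For every chain instance with $n\geq3$ and $\abs{\psi_i}\leq2^L$ there are $U=(n+L)^{\cO(1)}$, $C\subset[U]^2$, $f\in[U]$, distinct points $b_{i,a}\in C$ for $i\in[n]$, $a\in[q]$, and reals $\phi^*$ and $\theta>0$ with the following properties.
Call the sets $O_a=\{b_{i,a_i}\}_{i\in[n]}$, for $a\in[q]^n$, \emph{reasonable}.
\begin{enumerate}
\item For all $a\in[q]^n$ we have $\abs{\phi_z(C,O_a)-\phi^*-\theta\psi(a)}\leq\theta/3$.
\item In both problems, every step from a reasonable solution to an unreasonable one increases the cost.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Apply Proposition~\ref{prop:grid} to the instance of Lemma~\ref{lem:chain}.
Started at a reasonable solution, single-swap stays reasonable, so each step changes one variable.
By Property~1, no improving step increases $\psi$, and every change that decreases $\psi$ is an improving step.
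Hence, every run is a descent, which proves the lower bound.

Now let the automaton simulate a polynomial-space Turing machine whose halting configurations are fixed points.
Choose $n$ polynomial in the input length, so that the machine halts within $n-1$ cells and $2^{n-1}-1$ steps.
Every reachable local optimum reveals the answer.
The input only affects the initial solution, so $C$, $f$ and the points $b_{i,a}$ can be given as advice.
\end{proof}

We prove Proposition~\ref{prop:grid} in three parts.
We describe a periodic arrangement of gadgets, replace its clients by subsets of a fine grid, and then verify Property~2.
Coordinates are scaled to integers at the end.

\subsection{Construction of the Gadgets}

Let $\kappa$ be the mean of $\abs{1-\zeta}^z$ over the complex unit circle.
The mean of $\ln\abs{1-\zeta}$ is zero, so $\kappa>1$ by Jensen's inequality.
Fix $0<r<\rho<1/100$ with
\[ \beta:=(3\rho)^z\leq 0.9^z/10 \qquad\text{and}\qquad (\rho+r)^z<\kappa\rho^z \ . \]
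Let $M$ be a large integer and $\lambda=2\pi r/M$.
Let $e_i=(0,1)$ for odd $i$ and $e_i=(1,0)$ for even $i$.
We use three kinds of points, and make all choices periodic under translation by $(4,0)$.

\paragraph{Candidates.}
Take a circle of radius $r$ through $(2i,0)$ with tangent $e_i$, and let $m_i$ be its center.
The candidate $b_{i,a}$ lies on this circle at arc length $\lambda a$ from $(2i,0)$, so that
$b_{i,a}=(2i,0)+\lambda ae_i+\cO(\lambda^2)$.

\paragraph{Anchors.}
The \emph{anchor vector} of a point $c$ is $(\norm{c-b_{i,a}}^z)_{a\in[q]}$.
Choose $q$ points with linearly independent anchor vectors, at distinct distances from $m_i$ that are within $1/M$ of $\rho$.
This is possible, because the $q$ functions are linearly independent on every open set (Lemma~\ref{lem:taylor}).
The anchors of gadget $i$ are the $qM$ images of these points under rotation about $m_i$ by multiples of $2\pi/M$.

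\paragraph{Links.}
Let $V=\{0,\frac1q,\frac2q,\dots,q+1\}$.
The links between gadgets $i$ and $i+1$ are the points $(2i+1+\lambda v/2,\,s)$ with $v\in V$ and $s=\pm1/q$.
The \emph{link vector} of a point $c$ is the table with entries $\min\{\norm{c-b_{i,a}}^z,\norm{c-b_{i+1,a'}}^z\}$.

\medskip
We regard anchor vectors modulo constants, and link vectors modulo \emph{separable} tables $u(a)+u'(a')$.
A finite family of vectors is \emph{balanced} if it spans the space and sums to zero.
A surjective linear map has a uniformly bounded right inverse under small perturbations.
This gives the following fact.
\begin{quote}
$(*)$ If $(v_j)$ is balanced and $\epsilon>0$, then there is an $\eta>0$ such that, whenever $\norm{v_j'-v_j}\leq\eta$ for all $j$, every $y$ with $\norm y\leq\eta$ equals $\sum_jw_jv_j'$ for some $w_j\in[1-\epsilon,1+\epsilon]$.
\end{quote}

\begin{lemma}\label{lem:balanced}
The anchor vectors of a gadget are balanced.
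The link vectors between two gadgets, divided by a common factor, converge to a balanced family as $M\to\infty$.
\end{lemma}

\begin{proof}
The anchor vectors span by construction, and their sum is constant by rotational symmetry.

Consider a link and let $\omega=\sqrt{1+q^{-2}}$.
Write $a$ for the value at the odd gadget and $a'$ for the value at the even one.
If $i$ is odd, then up to $\cO(\lambda^2)$ the two distances are
\[ \omega+\lambda(v/2-sa)/\omega \qquad\text{and}\qquad \omega+\lambda(a'-v/2)/\omega \ . \]
Since $2\min\{x,y\}=x+y-\abs{x-y}$, the link vector equals
\[ -\tfrac12z\omega^{z-2}\lambda\,\big(\abs{v-a'-sa}+\cO(\lambda)\big) \]
modulo separable tables.
For even $i$ we get the same with $-s$ in place of $s$.

For fixed $s$, the $q^2$ numbers $\xi=a'+sa$ are distinct elements of $V$.
The functions $\xi\mapsto\abs{v-\xi}$, $v\in V$, span all functions on $V$: second differences in $v$ give the indicators of the inner points, and the two extreme values of $v$ give the affine functions.
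Hence, the limit tables span.
The sum of these functions has constant second differences, so on $V$ it is a quadratic polynomial $P$.
The limit tables sum to $P(a'+a/q)+P(a'-a/q)$, which is separable.
\end{proof}

\subsection{Construction of $C$}

The \emph{patch} at a point $c$, with side $\sigma$ and resolution $R$, is
\[ Q=\big\{c+\tfrac\sigma R(x,y) \;\big|\; x,y\in\{0,\dots,R\}\big\} \ . \]
For distinct points $b_1,\dots,b_q$ let $F(x)=(\norm{x-b_j}^z)_{j\in[q]}$.
We call $c$ \emph{admissible} if the horizontal line through $c$ contains no $b_j$, and no two of the $b_j$ are mirror images in this line.
This excludes only finitely many lines.
The next lemma, which holds for any number $q$ of points, is the core of the reduction.
It says that a subset of a patch can imitate a real weight with exponential accuracy.

\begin{lemma}\label{lem:round}
Let $c$ be admissible and $0<p_0<1/2$.
For every sufficiently small $\sigma>0$ there is a $\delta>0$ such that, for all sufficiently large $R$ and all $p\in[p_0,1-p_0]$, some $S\subset Q$ satisfies
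\[ \Big\Vert\sum_{x\in S}F(x)-p\sum_{x\in Q}F(x)\Big\Vert\leq\exp(-R^\delta) \ . \]
\end{lemma}

We defer the proof to Section~\ref{sec:round}.
We now fix constants, depending only on $q$ and $z$, in the following order.
First choose a small $\epsilon$, then a large $M$, then a small $\tau>0$.
Next, move all points very slightly to rational positions.
We do this so that every anchor and link is admissible for the candidates of its one or two gadgets, and has different distances to all of them.
Finally, replace every anchor and link by a patch with a small rational side $\sigma$.
The patches are disjoint and contain no candidates, and the order of these distances is constant on each patch.

For the moment, give all points of a patch a common weight $p$, its \emph{density}.
Anchor patches get densities in $[1-\epsilon,1+\epsilon]\cdot\frac12$, and link patches get densities in $[1-\epsilon,1+\epsilon]\cdot\tau$.
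Candidates have weight one.
In a reasonable solution, candidates and anchor patches are served within their gadget, and link patches from one of their two gadgets.
So a patch costs $p\abs Q$ times the appropriate entry of its average anchor or link vector.
By Lemma~\ref{lem:balanced} and our choice of constants, $(*)$ applies to these averages.

First apply $(*)$ to the links.
For a constant $\theta_0\in(0,\tau]$, we can choose their densities so that the patches between gadgets $i$ and $i+1$ cost exactly
\[ \abs Q\cdot\big(\theta_02^{-L}\psi_i(a_i,a_{i+1})+u_i(a_i)+u_i'(a_{i+1})\big) \ , \]
where $u_i,u_i'=\cO(\tau)$.
The candidates of gadget $i$, as clients, cost a bounded function of $a_i$.
Hence, after division by $\abs Q$, the unwanted terms depending on $a_i$ have size $\cO(\tau+R^{-2})$.
By $(*)$, we can choose the densities of the anchor patches to cancel these terms up to a constant.
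The weighted cost of $O_a$ is then exactly $\phi^*+\theta\psi(a)$, with $\theta=\theta_02^{-L}\abs Q$ and some $\phi^*$ independent of $a$.

Now replace every patch by the subset from Lemma~\ref{lem:round}, applied with $p_0=\tau/2$ to the candidates of its one or two gadgets.
Let $C$ consist of these subsets and the candidates.
In each reasonable solution a whole patch is served by a single candidate, so the cost changes by at most $\cO(n)\exp(-R^\delta)$.
By periodicity there are finitely many patch positions up to translation, so $\delta$ does not depend on $n$.
Thus some $R=(n+L)^{\cO(1)}$ makes the error at most $\theta/3$, which is Property~1.

\subsection{Reasonable Solutions Stay Reasonable}

We measure cost in units of $\mu=qM\abs Q/2$ and let the opening cost be $3\beta$ in these units.
We write $o(1)$ for terms that our choice of constants and of $R$ makes as small as we like, independently of $n$.

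A component of $F$ varies by a factor $1+\cO(\sigma)$ on a patch.
So Lemma~\ref{lem:round} implies $\abs S=(1+o(1))p\abs Q$.
Call the points taken from anchor patches \emph{heavy} and all other points \emph{light}.
Gadget $i$ now consists of its candidates and $(1+o(1))\mu$ heavy points.
It has diameter at most $3\rho$ and distance at least $0.9$ from the rest of $C$.
Its heavy points cost
\begin{itemize}
\item at most $(\rho+r)^z+o(1)\leq\beta$, if one of its candidates is open,
\item $\kappa\rho^z+o(1)$, if its only open point is heavy, since each orbit of anchors yields a Riemann sum for $\kappa\rho^z$,
\item at least $0.9^z-o(1)\geq9\beta$, if none of its points is open.
\end{itemize}
In a reasonable solution every point is served from distance at most $2$, and a disc of radius $2$ contains $o(1)\mu$ light points.
So opening a point saves $o(1)$ on light points, and at most $2\beta$ of service cost in total.
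There are three kinds of steps to an unreasonable solution.

\paragraph{Case 1:} We only open a point.
This costs $3\beta$ and saves at most $2\beta$.

\paragraph{Case 2:} We close $b_{i,a_i}$ and open no point of gadget $i$.
Its heavy points lose at least $8\beta$, and we save at most $3\beta$.

\paragraph{Case 3:} We swap $b_{i,a_i}$ for a heavy point of gadget $i$.
Its heavy points lose at least $\kappa\rho^z-(\rho+r)^z-o(1)$.
Other heavy points are unaffected, and light points save $o(1)$.

\medskip
The cost increases in each case, which is Property~2.
Let $h$ be a common denominator of $\sigma$ and all rational positions.
We multiply all coordinates by $hR$, translate, and set $f=\lceil3\beta\mu(hR)^z\rceil$.
The rounding of $f$ is $o(1)$ in our units.
All coordinates and $f$ are now positive integers of size $(n+L)^{\cO(1)}$.
This proves Proposition~\ref{prop:grid}.

\section{Rounding Densities to Point Sets}\label{sec:round}

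It remains to prove Lemma~\ref{lem:round}.
Let $\dz x$ be the distance from $x$ to the nearest integer.
Rounding could fail if some linear combination $t\cdot F$ were almost integral on the whole patch.
We first bound the Taylor coefficients of $t\cdot F$, then exclude this obstruction, and finally show that a random subset works with positive probability.
Constants may depend on $z$, $c$ and $b_1,\dots,b_q$.

\subsection{Taylor Coefficients}

This is the only place where we use that $z$ is not an even integer.

\begin{lemma}\label{lem:taylor}
Let $c$ be admissible.
There are $A\geq2$, $\sigma_0>0$ and $m_0$ such that, for all $y\in[0,\sigma_0]$, $t\in\R^q$ and $\abs x<1/A$, we have $t\cdot F(c+(x,y))=\sum_l\gamma_lx^l$, where
\[ \abs{\gamma_l}\leq A^{l+1}\norm t \quad\text{for all } l, \qquad \max_{m\leq l<m+2q}\abs{\gamma_l}\geq A^{-m}\norm t \quad\text{for all } m\geq m_0 \ . \]
In particular, for $t\neq0$ the function $t\cdot F$ is not constant on any non-empty open set.
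\end{lemma}

\begin{proof}
View $b_j-c-(0,y)$ as a complex number $\zeta_j$.
For small $\sigma_0$, the $2q$ numbers $\zeta_j,\bar\zeta_j$ are distinct and non-zero.
All estimates below are uniform in $y$ by compactness.
The $j$-th component of $F$ is $((x-\zeta_j)(x-\bar\zeta_j))^{z/2}$, and the upper bound is Cauchy's estimate.
Logarithmic differentiation shows that its coefficients $c_{j,l}$ satisfy
\[ \abs{\zeta_j}^2(l+1)\,c_{j,l+1}-\operatorname{Re}(\zeta_j)(2l-z)\,c_{j,l}+(l-1-z)\,c_{j,l-1}=0 \ . \]
Let $\nu_{j,l}=\abs{c_{j,l}}+\abs{c_{j,l+1}}$.
If $\nu_{j,l}=0$, then the component is a polynomial, which is impossible as $z/2\notin\Z$.
For $l\geq z+2$ the recurrence gives $\nu_{j,l-1}=\cO(\nu_{j,l})$.
Hence, $\nu_{j,m}\geq2^{-\cO(m)}$.

After division by $l$, the recurrence is within $\cO(1/l)$ of the constant recurrence with characteristic roots $1/\zeta_j$ and $1/\bar\zeta_j$.
Therefore,
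\[ (c_{j,m},\dots,c_{j,m+2q-1})=\nu_{j,m}\,(w_j+\cO(1/m)) \ , \]
where $\norm{w_j}\geq1/2$ and $w_j$ lies in the span of $(\zeta_j^{-l})_{0\leq l<2q}$ and $(\bar\zeta_j^{-l})_{0\leq l<2q}$.
Taken over all $j$, these $2q$ vectors form an invertible Vandermonde matrix.
So $\Vert\sum_jt_j\nu_{j,m}w_j\Vert=\Omega(\sum_j\abs{t_j}\nu_{j,m})$, which dominates the error terms for large $m$.
The lower bound follows after enlarging $A$.
The last claim holds because admissible points are dense.
\end{proof}

\subsection{No Combination Is Almost Integral}

Fix $\sigma\leq\min\{\sigma_0,e^{-40}/A\}$.
We use two classical facts on a polynomial of degree at most $d$.
If it is bounded by $1$ on an interval of length $s$, then its derivative is bounded by $2d^2/s$ there (Markov's inequality).
If it is bounded by $1$ on $[0,1/2]$, then it is bounded by $(5+\sqrt{26})^d\leq11^d$ on the complex unit circle (Bernstein's lemma), and hence so are its coefficients.

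\begin{lemma}\label{lem:far}
There are $\delta\in(0,1/20]$ and $T_0$ such that the following holds for all large $R$.
If $T_0\leq\norm t\leq\exp(R^\delta)$, then every row of $Q$ contains a point $x$ with $\dz{t\cdot F(x)}>R^{-1/4}$.
\end{lemma}

\begin{proof}
Fix a row, at height $y$, and let $g(x)=t\cdot F(c+(\sigma x,y))=\sum_l\gamma_l\sigma^lx^l$.
Suppose that $\dz{g(x)}\leq R^{-1/4}$ for all $x\in[0,1]\cap\frac1R\Z$.
Set
\[ T=\norm t,\qquad k=\Big\lceil\frac{4\ln T}{\ln R}\Big\rceil,\qquad N=3k^2,\qquad d=\Big\lceil\frac{\ln T}{20}\Big\rceil \ . \]
For large $R$ we have $2k,d\leq R^\delta$, so $N^2$ and $d^2N$ are at most $R^{1/5}$.
For large $T_0$ we have $2AN^2/T\leq1/20$.
The Taylor polynomial $P$ of $g$ of degree $d$ satisfies $\abs{g-P}\leq2ATe^{-40d}\leq2A/T$ on $[0,1]$.

\paragraph{Step 1: A difference operator with small coefficients.}
For $a\in\{0,\dots,N-1\}^N$, the vector $(\sum_{i=0}^{N-1}a_ii^j)_{0\leq j<k}$ takes at most $N^{k(k+3)/2}<N^N$ values.
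Subtracting two choices of $a$ with the same value gives integers $a_i$, not all zero, with $\sum_i\abs{a_i}\leq N^2$ and
\[ \mu_j:=\sum_ia_i(i/N)^j=0 \qquad\text{for } 0\leq j<k \ . \]
Shifting the indices preserves this, so we may assume $a_0\neq0$.
Define
\[ H(x,s)=\sum_ia_iP(x+si/N) \qquad\text{for } x,s\in[0,1/2] \ . \]
By our assumption on $g$,
\begin{equation}\label{eq:near}
\dz{H(x,s)}\leq N^2(R^{-1/4}+2A/T)\leq\tfrac1{10} \qquad\text{for } x\in\tfrac1R\Z,\ s\in\tfrac NR\Z \ .
\end{equation}

\paragraph{Step 2: $H$ is bounded.}
On $[0,1]$ we have $\abs{P^{(k)}}/k!\leq\sum_l2^l\abs{\gamma_l}\sigma^l\leq2AT$.
When we expand $P$ around $x$, the terms of order below $k$ cancel in $H$.
Since $R^{-k/2}\leq T^{-2}$, we get
\[ \abs{H(x,s)}\leq 2ATN^2s^k\leq\tfrac1{20} \qquad\text{for } s\leq R^{-1/2} \ . \]
Fix $x\in\frac1R\Z$, and suppose there is a smallest $s^*\leq1/2$ with $\abs{H(x,s^*)}=1/2$.
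Then $s^*>R^{-1/2}$, and Markov's inequality gives $\abs{\partial_sH}\leq d^2R^{1/2}$ on $[0,s^*]$.
At the last point of $\frac NR\Z$ in this interval, $\abs H$ lies between $1/2-d^2NR^{-1/2}$ and $1/2$.
This contradicts \eqref{eq:near}.
Hence, $\abs{H(x,s)}<1/2$ for all $x\in\frac1R\Z$ and all $s$.

For fixed $s$, Markov's inequality in $x$ now shows that $B=\max_x\abs{H(x,s)}$ satisfies $B\leq1/2+4d^2B/R$.
So $\abs H\leq1$ on $[0,1/2]^2$, and all coefficients of $H$ are at most $121^d\leq e^5T^{1/4}$ in absolute value.
The coefficient of $x^{l-j}s^j$ is $\binom lj\mu_j\gamma_l\sigma^l$, and thus
\begin{equation}\label{eq:upper}
\abs{\mu_j\gamma_l}\sigma^l\leq e^5T^{1/4} \qquad\text{for } j\leq l\leq d \ .
\end{equation}

\paragraph{Step 3: $H$ has a large coefficient.}
Let $m=\max\{\lceil3\sqrt N\ln N\rceil,m_0,2q\}$.
Let $Z(x)$ be the $m$-th Chebyshev polynomial evaluated at $1+2/N-2x$.
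Then $\abs{Z(i/N)}\leq1$ for $1\leq i<N$, while
\[ Z(0)\geq\tfrac12\big(1+2/\sqrt N\big)^m\geq\tfrac12e^{m/\sqrt N}\geq\tfrac12N^3\geq N^2+1 \ . \]
Hence, $\abs{\sum_ia_iZ(i/N)}\geq1$.
The absolute values of the coefficients sum to at most $3^m$ for the Chebyshev polynomial, and thus to at most $12^m$ for $Z$.
So $\abs{\mu_j}\geq12^{-m}$ for some $j\leq m$.
By Lemma~\ref{lem:taylor}, $\abs{\gamma_l}\geq A^{-m}T$ for some $l$ with $m\leq l<2m$.

We have $m=\cO(k\ln2k)$.
If $k=1$, this is a constant.
Otherwise $k\leq8\ln T/\ln R$ and $\ln2k\leq\delta\ln R$, so $m=\cO(\delta\ln T)$.
For small $\delta$ and large $T_0$ we therefore have $2m\leq d$ and $(12A/\sigma^2)^m\leq T^{1/2}$.
Then $\abs{\mu_j\gamma_l}\sigma^l\geq T^{1/2}$, which contradicts \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

Put each point of $Q$ into $S$ independently with probability $p$.
Let $X=\sum_{x\in S}F(x)-p\sum_{x\in Q}F(x)$ and $\chi(t)=\mathbb E\,e^{2\pi i\,t\cdot X}$.
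From $\abs{1-p+pe^{2\pi iu}}^2=1-4p(1-p)\sin^2(\pi u)$ we get
\[ \abs{\chi(t)}\leq\exp\Big(-4p_0\sum_{x\in Q}\dz{t\cdot F(x)}^2\Big) \ . \]
Take $\delta$ and $T_0$ from Lemma~\ref{lem:far} and let $Y=\exp(R^\delta/2)$.
The Fourier transform of the Gaussian gives
\begin{equation}\label{eq:fourier}
Y^q\,\mathbb E\exp(-\pi Y^2\norm X^2)=\int_{\R^q}\exp(-\pi\norm t^2/Y^2)\,\chi(t)\,dt \ .
\end{equation}
We split the integral into three ranges.

\paragraph{Range 1:} $\norm t>Y^2$.
Since $\abs\chi\leq1$, this contributes $\cO(Y^qe^{-Y^2})=o(R^{-q})$.

\paragraph{Range 2:} $T_0\leq\norm t\leq Y^2$.
Applying Lemma~\ref{lem:far} to all $R+1$ rows gives $\abs{\chi(t)}\leq\exp(-4p_0\sqrt R)$.
The contribution is at most $Y^q\exp(-4p_0\sqrt R)=o(R^{-q})$ in absolute value.

\paragraph{Range 3:} $\norm t<T_0$.
By Lemma~\ref{lem:taylor}, the mean $\Sigma$ of $FF^{\mathsf T}$ over the square $c+[0,\sigma]^2$ is positive definite, and the mean of $\dz{t\cdot F}^2$ is positive for every $t\neq0$.
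The corresponding means over $Q$ converge to these, uniformly for $\norm t\leq T_0$.
For $t$ near zero we have $\dz{t\cdot F}=\abs{t\cdot F}$, and for the remaining $t$ we use compactness.
This yields $\abs{\chi(t)}\leq\exp(-\Omega(R^2\norm t^2))$ throughout the range.
By the central limit theorem for bounded independent summands,
\[ \chi(u/R)\to\exp\big(-2\pi^2p(1-p)\,u^{\mathsf T}\Sigma u\big) \]
for each fixed $u$, uniformly in $p$.
After substituting $t=u/R$, dominated convergence shows that this range contributes a positive amount $\Omega(R^{-q})$.

\medskip
So \eqref{eq:fourier} is $\Omega(R^{-q})$, and some outcome has $\pi Y^2\norm X^2\leq q\ln(YR)+\cO(1)$.
For large $R$ this implies $\norm X\leq\exp(-R^{\delta/2})$, which proves the lemma with $\delta/2$ in place of $\delta$.
\hfill$\square$

\section{The Fuzzy $K$-Means Reduction}\label{sec:fuzzy}

An instance $(B,w)$ of \textsc{Pos NAE Max 2-Sat} (PNAESAT) has variables $x_1,\dots,x_N$, where $N\geq2$, and clauses $\{x_i,x_j\}$, $i\neq j$, with positive integer weights.
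A clause is satisfied if its variables differ, and we maximize the satisfied weight.
With the neighbourhood that flips one variable, this problem is tightly PLS-complete \cite{SY91}.
Since DFKM/Swap is in PLS \cite{Bra16}, Theorem~\ref{thm:fuzzy} follows from the next proposition.

\begin{proposition}
{\normalfont PNAESAT/Flip} has a tight PLS-reduction $(\Phi,\Psi)$ to {\normalfont DFKM/Swap} on unweighted subsets of $\{0,1\}^D$.
\end{proposition}

We take the literal points and the complementary pairs of clause points from \cite{Bra16}.
The new ingredient is that denominators of the objective replace the weights.

\subsection{Construction of $\Phi$ and $\Psi$}

Let $K=N$, and identify the $2N$ literals with the first $2N$ unit vectors.
For distinct literals $x,y$ and an integer $\alpha\geq3$, a \emph{client of type $(x,y,\alpha)$} has ones in the coordinates $x$ and $y$, and in $2\alpha-1$ coordinates that no other point uses.
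Its squared distance is $2\alpha$ to $x$ and $y$, it is $2\alpha+2$ to the other literals, and it is at least $2\alpha+4$ to every other client.
If $N$ literals are open, and $l$ of them are in $\{x,y\}$, then the client costs
\[ u_\alpha(l)=\frac{2\alpha(\alpha+1)}{N\alpha+l} \ . \]
We set
\[ \Delta_\alpha=u_\alpha(0)+u_\alpha(2)-2u_\alpha(1)=\frac{4(\alpha+1)}{N(N\alpha+1)(N\alpha+2)} \ . \]
Let all clause weights have at most $L$ bits, and let $\Pi\geq2^L$ be the product of the first $L$ primes greater than $N$.
We call an integer \emph{small} if its absolute value is $(N+L)^{\cO(1)}$.

\begin{lemma}\label{lem:crt}
For every clause weight $w$ we can compute in polynomial time small integers $n_\alpha$, indexed by small $\alpha\geq3$, with $\sum_\alpha n_\alpha\Delta_\alpha=4w/\Pi$.
\end{lemma}

\begin{proof}
Each prime $p\mid\Pi$ is small.
Choose $\alpha_p\in[3,p+2]$ with $p\mid N\alpha_p+1$.
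Then $N(\alpha_p+1)\equiv N-1\not\equiv0\pmod p$, so there is a $k_p\in[0,p)$ with $k_p(\alpha_p+1)\Pi/p\equiv w\pmod p$.
By the Chinese remainder theorem,
\[ \frac{4w}\Pi=\sum_pk_p\frac{4(\alpha_p+1)}p-4k_0 \]
for an integer $k_0$, which is small.
Each $4(\alpha_p+1)/p$ is a small integer multiple of $\Delta_{\alpha_p}$.
Moreover, $4(\alpha+1)$ is a small integer multiple of $\Delta_\alpha$, so $4=20-16$ is a small integer combination of $\Delta_4$ and $\Delta_3$.
\end{proof}

The set $C=\Phi(B,w)$ contains the literals and the following clients.
For each clause $\{x_i,x_j\}$ take the numbers $n_\alpha$ for its weight.
If $n_\alpha>0$, add $n_\alpha$ clients of each of the types $(x_i,x_j,\alpha)$ and $(\bar x_i,\bar x_j,\alpha)$.
If $n_\alpha<0$, add $\abs{n_\alpha}$ clients of each of the types $(x_i,\bar x_j,\alpha)$ and $(\bar x_i,x_j,\alpha)$.
Let $E$ be the number of these \emph{clause clients}, and let $\Gamma\geq8$ be a small upper bound on all values $2\alpha+2$ used.
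For each variable add $W$ \emph{variable clients} of type $(x_i,\bar x_i,3)$, where $W$ is the least integer with
\[ W>\max\{2N^2\Gamma,\ E\Gamma/\Delta_3\} \ . \]
All points are distinct, and both $\abs C$ and $D$ are polynomial.
The map $\Psi$ sets $x_i$ to true if and only if $x_i\in O$.

\subsection{$(\Phi,\Psi)$ Is a Tight PLS-Reduction}

We call $O$ \emph{reasonable} if it contains exactly one literal of each variable.

\begin{lemma}\label{lem:fcost}
If $O$ is reasonable, then $\phi_{FKM}(C,O)$ equals a constant minus $4/\Pi$ times the weight satisfied by $\Psi(O)$.
\end{lemma}

\begin{proof}
Literals and variable clients have constant cost.
Two clients of types $(x_i,x_j,\alpha)$ and $(\bar x_i,\bar x_j,\alpha)$ together cost $2u_\alpha(1)$ if the clause is satisfied, and $\Delta_\alpha$ more otherwise.
For the other pair of types the two cases are exchanged.
So violating a clause of weight $w$ adds $\sum_\alpha n_\alpha\Delta_\alpha=4w/\Pi$.
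\end{proof}

\begin{lemma}\label{lem:fswap}
The following swaps decrease the cost of a solution $O$.
\begin{enumerate}
\item Replacing a client by a closed literal.
\item If $O$ contains only literals, $x_i,\bar x_i\in O$ and $x_j,\bar x_j\notin O$, replacing one of $x_i,\bar x_i$ by one of $x_j,\bar x_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A client costs at most $\Gamma$ as soon as some literal is open.
In the first swap, this bounds the loss of the removed client, and no literal becomes more expensive.
Consider a client $c\notin O$ with parameter $\alpha$.
The sum $\sum_{o\in O}\norm{c-o}^{-2}$ grows by at least $\frac1{2\alpha+2}-\frac1{2\alpha+4}$ and remains at most $\frac N{2\alpha}$.
So the cost of $c$ drops by at least
\[ \frac{2\alpha^2}{N^2(\alpha+1)(\alpha+2)}\geq\frac1{2N^2} \ . \]
There are at least $NW-N\geq W$ such clients, and together they save more than $\Gamma$.

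In the second swap, the total cost of the literals is unchanged, because they are equidistant.
The variable clients save $W\Delta_3$, and the clause clients lose at most $E\Gamma$.
\end{proof}

Every unreasonable solution admits one of these swaps, so all local optima are reasonable.
Every swap from a reasonable to an unreasonable solution is the reverse of one of them, so it is not improving.
On reasonable solutions, $\Psi$ is a bijection with an easily computed inverse, and swaps correspond to flips.
By Lemma~\ref{lem:fcost}, it is an isomorphism of transition graphs.
Hence, $(\Phi,\Psi)$ is a tight PLS-reduction.
\hfill$\square$

\section{Open Problems}

The subsets in Lemma~\ref{lem:round} come from an existence proof.
A polynomial-time construction would make the PSPACE-hardness in Theorem~\ref{thm:grid} uniform, and would be a first step towards PLS-hardness on small grids.
We have not tried to optimize the exponent in the bound $2^{U^{\Omega(1)}}$, and its true value is open.

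Our fuzzy reduction needs many dimensions.
The planar construction does not carry over, because the fuzzy cost of a point depends on all open points.
We do not know whether single-swap for DFKM can take exponentially many steps on a grid of polynomial size in fixed dimension.

\end{document}
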